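# Crossover, Depth and Learning Power of Straight Line Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what recombination contributes to Genetic Programming (GP) on straight line programs (slp's) in one variable. For programs of fixed length we separate slp-crossover from uniform, one-point and two-point crossover. Take a fixed population size, binary tournaments, no elitism and any fitness function. Evolving the Chebyshev polynomial of degree $2^n$, with programs of a suitable length $O(n)$, then costs $n^{O(\log n)}$ evaluations with the first operator and $2^{\Omega(n)}$ with the others. For parity with resampled fitness cases, a separation holds for all polynomial population sizes. We then extend slp-crossover to programs of variable length. With a fixed population size, an appending mutation, random constants, constant folding, elitism and a length penalty, it yields a single GP algorithm that matches, up to inverse polynomial error, the squared risk of every efficient statistical query learner on every efficiently samplable input distribution. One run of polynomially many generations suffices, from any population containing a short program. Without crossover this statement is false.

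**Key words:** Genetic Programming, straight line programs, crossover, statistical query learning, Vapnik-Chervonenkis dimension

## 1 Introduction

Straight line programs were proposed as a GP representation in [2], together with a recombination operator called slp-crossover. Montaña, Borges, Alonso and Crespo ([1]) bounded their Vapnik-Chervonenkis (VC) dimension, used the bound to regularize the fitness, and compared four crossover operators experimentally. They closed by asking for recombination operators that would let regularized GP learn the length of a program as well as its shape. A VC bound tells us when a program that has been found can be trusted. It leaves open which programs evolution finds, and whether crossover matters for finding them.

We address both questions. Section 3 treats the fixed length operators of [1]. We show that slp-crossover unrolls a loop of $R$ iterations in $\lceil\log_2R\rceil$ generations with quasi-polynomially small probability. It therefore performs a form of Levin's universal search ([3]), although slp's have no loops. With a fixed population size and no elitism, the other three operators need exponential time to produce a deep program, whatever the fitness. Section 4 removes the length restriction from slp-crossover, and the cost of unrolling a loop becomes polynomial. We deduce that one regularized GP algorithm competes with all efficient statistical query learners ([4]) on efficiently samplable input distributions.

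Runtime analyses of GP have mostly treated particular targets and systems without crossover (see [5], [6]). For bit strings, crossover is known to give exponential gains on specially designed fitness functions ([7]). In Valiant's model of evolvability ([8]), Feldman showed that statistical query learners for a fixed distribution can be turned into monotone evolutionary processes ([9]), and Kanade studied speed-ups by recombination ([10]). In those simulations the variation operators are built from the learner. In the corresponding results for gradient descent, the network and its initialization are built from the learner ([11]). Here the operators, the fitness and the initial population need no information about the learner or the distribution.

Several ingredients are borrowed. The improvement step in Claim C is Feldman's argument. The encoding of machines by real numbers is due to Siegelmann and Sontag ([12]). Smith observed that unequal crossover creates repeated sequences ([13]). Chaitin studied evolution in which arbitrary algorithms are postulated as mutations ([14]); here they arise from a syntactic operator.

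## 2 Straight Line Programs: Depth, Blocks and Machines

Let $F=\{+,-,*,/,sign\}$. Division is protected, so that $a/0=1$, and $sign(a)$ is 1 for $a\ge0$ and 0 otherwise. An slp $\Gamma=\{u_1,\dots,u_l\}$ is a sequence of instructions, each applying an element of $F$ to terminals or to earlier instructions. The terminals are one variable $x$ and constants. The last instruction computes the function $\Phi_\Gamma$. Arithmetic is exact and has unit cost.

We write $S_{u_k}$ for the code formed by $u_k$ and all instructions on which it depends syntactically. The *depth* of $\Gamma$ is the largest number of instructions in a chain in which each is an argument of the next.

Strings of $b$ bits are identified with the points of $X_b=\{j/2^b:0\le j<2^b\}$. The *parity* of such a point is the sum of its binary digits modulo 2. Parity takes both values on each *pair* $\{2j/2^b,(2j+1)/2^b\}$.

The following estimate is of a standard kind (compare [15]).

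**Lemma 1.** *If $\Gamma$ has depth at most $d$, with $d\ge1$, then $[0,1]$ splits into at most $2^{7d^2}$ intervals, single points allowed, with the following property. On each interval $\Phi_\Gamma$ is a monotone rational function of degree at most $2^d$, and $sign(\Phi_\Gamma)$ is constant.*

*Proof.* Suppose that each argument of an instruction is rational, without poles and of degree at most $2^{j-1}$, on the parts of a partition into $N_{j-1}$ intervals. For terminals this holds with $j=1$ and $N_0=1$. Take the common refinement. For a sign or a division, also cut at the isolated zeros of the relevant argument. The result has degree at most $2^j$ on each of $N_j\le2(2^j+1)N_{j-1}\le2^{j+2}N_{j-1}$ intervals. Hence $N_d\le2^{d(d+5)/2}$. Cutting at the isolated zeros of the output and of its derivative multiplies this number by at most $2^{d+3}$. ∎

**Definition 1.** Fix $w\ge1$. The *state* after position $i$ is the vector $(u_{i-2w+2},u_{i-2w+4},\dots,u_i)$. A *block* is a sequence of at least $2w$ instructions such that:

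1. each argument is a terminal, an instruction of the block, or an entry of the state before the block;
2. the last instruction depends on all other instructions of the block and on the instruction preceding the block.

A block is *closed* if $x$ does not occur in it.

References in a block are understood as distances, so a block can be placed anywhere. A map $\mathbb R^w\to\mathbb R^w$ given by $s$ instructions is computed by a block of length $3s+2w$, as follows. Write $prev$ for the preceding instruction. Replace $a\circ a'$ by the three instructions $prev-prev$, $prev+a$, $prev\circ a'$, and treat $sign$ likewise. Then write each of the $w$ results $a$ by the two instructions $prev-prev$, $prev+a$. In particular the identity map has a closed block $I$ of length $2w$.

Let $H$ consist of the instruction $1-1$ followed by $2w-1$ instructions $prev-prev$. We shall repeatedly use the following consequence of Definition 1.

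> (∗) If $B_1,\dots,B_N$ are blocks and $u_k$ ends $B_j$ in the code $HB_1\cdots B_N$, then $S_{u_k}=HB_1\cdots B_j$.

By a *machine* we mean a Turing machine that can toss coins, read the binary digits of a number in $[0,1]$, and write a dyadic number in a register $z$. It may also call an oracle $f:\mathbb R\to[0,1]$, after which $f(z)$ is the number being read. Fix a universal machine $U$ with polynomial overhead. A machine has *cost* $(K,R)$ if it has a self-delimiting description of $K$ bits with which $U$ takes at most $R$ steps, including those spent reading the description.

**Lemma 2** (see [12]). *The configurations of $U$ can be encoded in $\mathbb R^w$, for a constant $w$, so that a fixed slp computes the next configuration from the present one and from $f(z)$. Stopped configurations are left unchanged. All coin tosses are the digits of one number $\rho$, uniform in $[0,1]$.*

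*Proof.* Represent each tape by two binary stacks. Encode a stack $e_1e_2\dots$ as $\sum_i(2e_i+1)4^{-i}$. Emptiness and the top bit are found by sign tests, and given the bit, push and pop are affine maps.

The next digit of $r\in[0,1]$ is $e=sign(2r-1)$, after which $r$ becomes $2r-e$. This serves both for reading and for tossing coins. The register is written by the operations $z:=0$, $z:=z\pm1$ and $z:=z/2$. The control state is a bounded integer.

A step is thus a finite case distinction. It is computed by multiplying the result of each case by its indicator and adding. ∎

## 3 Comparing the Crossover Operators

In this section the terminals are $x$ and $1$, and all programs have length $l\ge3$. Initialization and mutation are those of [1]. In an initial program, every function and every argument is chosen uniformly and independently. Mutation selects an instruction and one of its arguments uniformly, and draws that argument again.

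**Definition 2** (slp-crossover, [1], [2]). Given $\Gamma$ and $\Gamma'$, choose $k$ uniformly in $\{1,\dots,l\}$ and let $\sigma$ be the length of $S_{u_k}$. Choose $t$ uniformly in $\{\sigma,\dots,l\}$. The offspring is $\Gamma'$ with positions $t-\sigma+1,\dots,t$ overwritten by $S_{u_k}$, renumbered accordingly.

A crossover is *positional* if it chooses a set of positions independently of the parents, takes the instructions at these positions from the second parent, and takes the rest from the first. Uniform, one-point and two-point crossover are positional. So is the absence of crossover.

We use the following generational algorithm. Generation 0 consists of $M$ independent random programs. Each of the $M$ members of the next generation is produced in three steps.

1. Two parents are selected by binary tournaments, with contestants drawn uniformly with replacement.
2. With probability $p_c$ the parents are crossed. Otherwise the first is copied.
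3. With probability $p_m$ the result is mutated.

The numbers $p_c,p_m\in(0,1)$ are fixed, and there is no elitism. "Any fitness" means that the winner of a tournament may depend in any way on the past of the run and on independent random choices. This includes the ERM-fitness and the VC-fitness of [1].

Let $P_G$ be the probability that a desired program appears by generation $G$. In the spirit of [16], the *effort* is $\inf_G M(G+1)/P_G$. It is the expected number of programs generated when independent runs of the best duration are repeated until one succeeds.

### 3.1 An Upper Bound for slp-Crossover

**Theorem 1.** *There is a constant $a$, depending only on $p_c$ and $p_m$, with the following property. Let $g_0:\mathbb R\to\mathbb R^w$, $g:\mathbb R^w\to\mathbb R^w$ and $g_1:\mathbb R^w\to\mathbb R$ be computed by at most $s$ instructions in total, where $s\ge w$. Let $R\ge1$ and $l\ge asR$. With slp-crossover, any $M$ and any fitness, generation $\lceil\log_2R\rceil$ contains an slp computing $g_1\circ g^{R}\circ g_0$ with probability at least*

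$$(Ml)^{-a(s+\log_2R)}. \tag{1}$$

*Here $g^R$ denotes the $R$-fold iterate.*

*Proof.* Let $B_0,B,B_1$ be blocks for the three maps, with $B_1$ leaving its result in the last entry of the state. The first initial program ends with $HB_0BB_1$ with probability at least $(5(l+1)^2)^{-O(s)}$.

Suppose that some program ends with $HB_0B^rB_1$, where $r<R$, and put $j=\min(r,R-r)$. Cross the program with itself, taking $k$ at the end of the $j$-th copy of $B$ and $t$ at the end of $B_0$. By (∗), the copied code is $HB_0B^j$. There is room for it because $l\ge asR$. The offspring ends with $HB_0B^{j+r}B_1$.

The program is both parents whenever it is drawn as all four contestants. So this offspring is produced with probability at least $p_c(1-p_m)M^{-4}l^{-2}$, regardless of fitness. After $\lceil\log_2R\rceil$ such steps we have $r=R$. ∎

**Corollary 1.** *Let a function on $X_b$ be computed by a deterministic machine, without oracle, of cost $(K,R)$. If $l$ is at least a sufficiently large constant times $KR$, then slp-crossover evolves this function with effort $(Ml)^{O(K+\log R)}$, for any fitness.*

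*Proof.* Let $g$ be the step of $U$ from Lemma 2. Let $g_0$ load the description and $x$, and let $g_1$ return $z$. ∎

Levin's search takes time $2^{O(K+\log R)}$. Corollary 1 loses a factor $\log(Ml)$ in the exponent.

### 3.2 Lower Bounds for Positional Crossover

A *link* specifies that a given argument, first or second, of the instruction at position $i$ is $u_{i'}$. A random initial program contains this link with probability at most $1/(i+1)$. A *$d$-chain* consists of positions $i_0<\dots<i_d$ and, for each $j\ge1$, a link from $i_j$ to $i_{j-1}$. Since $d!\ge(d/e)^d$,

$$\sum_{d\text{-chains}}\ \prod_{j=1}^d\frac1{i_j+1}\ \le\ l\left(\frac{2e\ln(l+1)}{d}\right)^d. \tag{2}$$

This gives the known logarithmic depth of random circuits ([17]). The next result shows that selection in a population of fixed size cannot move far from it.

**Theorem 2.** *There is a constant $a$, depending only on $M$, $p_c$ and $p_m$, with the following property. With a positional crossover and any fitness, and for every integer $D\ge a\ln^2l$, the probability that a program of depth greater than $D$ appears by generation $G$ is at most $(G+1)^2\,2^{-D}$.*

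*Proof.* Put

$$c=\frac{p_m}{4}(1-p_m)^{2M}\left(\frac{1-p_c}{M^2}\right)^M,\qquad C=\left\lceil\frac{8M\ln l}{c}\right\rceil,\qquad d=D-2C .$$

For large $a$ we have $d\ge D/2$, and we may assume $d\le l$. A program of depth greater than $D$ contains a $d$-chain whose positions all exceed $2C$. Fix such a chain. Give its $j$-th link the weight $a_j=(i_j+1)/C$, which lies in $[2,l]$.

Call a link *present* if some member of the population contains it. Let $Z_g$ be the product of the weights of the links of the chain that are present in generation $g$. We show that

$$E[Z_{g+2}\mid\text{the run up to generation }g]\le Z_g+e^d. \tag{3}$$

Selection and positional crossover create no links. To each of the $2M$ offspring of the next two generations attach a factor. The factor is $a_j$ if the offspring is mutated at position $i_j$ with new argument $u_{i_{j-1}}$, and it is 1 if this happens for no $j$. Let $Y$ be the product of these independent factors. Then $Z_{g+2}\le Z_gY$, and

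$$E[Y]\le\left(1+\frac d{Cl}\right)^{2M}\le1+\frac{4Md}{Cl}\le\frac32 .$$

Suppose that $r$ links of the chain are present. For each present link $j$, let $E_j$ be the event that the following three things happen.

- The first offspring of generation $g+1$ is mutated at position $i_j$, the new argument differs from $u_{i_{j-1}}$, and the result does not contain link $j$.
- No other offspring of the two generations is mutated.
- Every member of generation $g+2$ is a copy of that first offspring.

These events are disjoint. Each has probability at least $c/l$, since a program drawn twice wins its tournament. On $E_j$ we have $Y=1$ and $Z_{g+2}\le Z_g/2$. The left side of Equation 3 is therefore at most

$$Z_g\left(1+\frac{4Md}{Cl}-\frac{rc}{2l}\right).$$

If $r\ge d/\ln l$, this is at most $Z_g$. Otherwise $Z_g\le l^r\le e^d$, and it is at most $Z_g+e^d$. This proves Equation 3.

Different positions are initialized independently, so $E[Z_0]\le(1+M/C)^d\le(9/8)^d$. Also $E[Z_1]\le\frac32E[Z_0]\le e^d$. Hence $E[Z_g]\le(g+1)e^d$ for all $g$. By Markov's inequality, all $d$ links are present in generation $g$ with probability at most $(g+1)e^d\prod_jC/(i_j+1)$.

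Summing over generations and chains by Equation 2 gives the bound

$$(G+1)^2\,l\left(\frac{2e^2C\ln(l+1)}{d}\right)^d .$$

For large $a$ the fraction is at most $1/8$ and $l\le2^{D/2}$. As $d\ge D/2$, the theorem follows. ∎

For parity we can allow any population size, provided that fitness cases are resampled. Regard $\Gamma$ as the classifier $sign(\Phi_\Gamma)$. Under *resampled fitness*, each tournament draws $m$ new uniform points of $X_b$. The contestant making fewer errors on them wins, and ties are broken by a fair coin.

**Theorem 3.** *There is a constant $c>0$ such that the following holds for large $b$, all $M$, all $l\le2^{c\sqrt b}$ and all $m\le2^{b/2}$. With a positional crossover and resampled fitness for parity, the probability that a classifier of error below $1/3$ appears by generation $G$ is at most $M(G+1)2^{-c\sqrt b}$.*

*Proof.* Let $d=\lfloor\sqrt b/4\rfloor$. By Lemma 1, a classifier of depth at most $d$ is constant on all but $2^{7b/16}$ of the $2^{b-1}$ pairs. In particular its error is at least $1/3$.

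Consider a tournament between two such classifiers. Except with probability $4m2^{-9b/16}\le4\cdot2^{-b/16}$, both are constant on every pair that contains a sample point. In that case, flipping the last digit of every sample point changes each error count $e$ into $m-e$. Conditionally on the pairs, each contestant therefore wins with probability $1/2$.

So we can couple the run with a *neutral* run, in which fair coins decide all tournaments. As long as all depths are at most $d$, each tournament breaks the coupling with probability at most $4\cdot2^{-b/16}$.

In the neutral run, condition on all choices of parents, crossover positions and mutation positions. The instruction at position $i$ of a given program then descends from position $i$ of a fixed initial program, through a fixed list of mutations. Each mutation preserves its distribution, and different positions are independent. Thus every program is distributed as an initial program. By Equation 2, for small $c$, its depth exceeds $d$ with probability at most $2^{-d}$.

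A union bound over the $M(G+1)$ programs and the $2MG$ tournaments completes the proof. ∎

**Corollary 2.** *The following hold for a sufficiently large constant $a$.*

1. *Fix $M$, take any fitness, and let $an\le l\le n^{O(1)}$. The effort to compute the Chebyshev polynomial of degree $2^n$ exactly on $[0,1]$ is $n^{O(\log n)}$ with slp-crossover. With any positional crossover it is at least $2^{(n-1)/2}$ for large $n$.*
2. *Take resampled fitness, and let $M,m\le b^{O(1)}$ and $ab\le l\le b^{O(1)}$. With slp-crossover, the effort to compute parity exactly is $b^{O(\log b)}$. With any positional crossover, the effort to reach error below $1/3$ is $2^{\Omega(\sqrt b)}$.*

*Proof.* The polynomial is the $n$-fold iterate of $2z^2-1$, so Theorem 1 applies. By Lemma 1 it requires depth at least $n$. Theorem 2 then gives $P_G\le\min(1,(G+1)^22^{1-n})$, which implies the lower bound.

For parity, start from $(x,-1)$ and iterate $b$ times the map $(r,z)\mapsto(2r-e,(1-2e)z)$, where $e=sign(2r-1)$. Output the second coordinate, and apply Theorems 1 and 3. ∎

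## 4 SLP-Based Genetic Programming with Unknown Length

We now allow real constants and treat the variable as an instruction $u_0=x$. The new crossover drops the condition $t\ge\sigma$ from Definition 2.

**Definition 3** (variable length slp-crossover). Let $\Gamma$ and $\Gamma'$ have lengths $l$ and $l'$. Choose $k\in\{1,\dots,l\}$ and $t\in\{0,\dots,l'\}$ uniformly. Let $\sigma$ be the length of $S_{u_k}$, not counting $u_0$.

- If $\sigma\le t$, proceed as in Definition 2.
- If $\sigma>t$, the offspring is $S_{u_k}$ followed by $u'_{t+1},\dots,u'_{l'}$. In this second part, a reference to $u'_j$ becomes a reference to position $j+\sigma-t$ of the offspring, for every $j\ge0$.

For $t=0$ the operator substitutes $u_k$ for the variable of $\Gamma'$.

*Mutation* now acts as before with probability $1/2$, and otherwise appends a random instruction. A random argument at position $i$ is chosen uniformly among $u_0,\dots,u_{i-1}$, the constant 1, and a new constant uniform in $[0,1]$.

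*Editing* (compare [16]) folds constants and removes unused code. Every argument that is an instruction not depending on $x$ is replaced by its value, and then only $S_{u_l}$ is kept.

### 4.1 Fitness and Main Result

Let $(x_i,y_i)$, $1\le i\le m$, be a fixed training sample, drawn independently from a distribution $\mu$ on $X_b\times[0,1]$. Write $\bar\Phi_\Gamma$ for $\Phi_\Gamma$ truncated to $[0,1]$. The risk of $\Gamma$ is $\varepsilon(\Gamma)=E(y-\bar\Phi_\Gamma(x))^2$, and $\varepsilon_m(\Gamma)$ is the corresponding sample mean. With $l(\Gamma)$ denoting length, we minimize

$$fit(\Gamma)=\varepsilon_m(\Gamma)+l(\Gamma)\,m^{-1/4}. \tag{4}$$

This is structural risk minimization. Unlike the penalty in [1], ours is additive and counts all instructions.

A population consists of $M\ge3$ programs and an *elite*, which is a program of least fitness seen so far. Ties may be broken in any way. For each of the $M$ offspring, parents are selected from these $M+1$ programs by binary tournaments. One of copying, crossover, mutation and editing is then applied, with fixed positive probabilities. No program may be longer than $m$; a longer offspring is replaced by its first parent. Evaluating a generation thus takes $O(Mm^2)$ arithmetic operations.

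A *query* is a pair of Boolean circuits computing functions $\varphi_0,\varphi_1:X_b\to[0,1]$ in binary. A *valid answer* with tolerance $1/\tau$ is a number within $1/\tau$ of $E[(1-y)\varphi_0(x)+y\varphi_1(x)]$. For labels in $\{0,1\}$ these are the statistical queries of [4].

**Definition 4.** Let $\tau\ge\max(b,2)$ be a power of two. The distribution $\mu$ is *$(\tau,\alpha)$-learnable* if there are two randomized Turing machines, each with a description of at most $\log_2\tau$ bits and running time at most $\tau$:

1. a *sampler*, whose output is distributed as $x$;
2. a *learner* which, however its queries are validly answered with tolerance $1/\tau$, outputs with probability at least $1/2$ a circuit $h:X_b\to[0,1]$ satisfying $E(y-h(x))^2\le\alpha$.

A fixed polynomial time sampler and learner, with their size and accuracy parameters written in binary, satisfy the bounds on description and time for a polynomial $\tau$. For instance, conjunctions and decision lists of the digits of $x$ are learnable in this sense under every efficiently samplable distribution ([4]). The definition does not assume that labels are free of noise.

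**Theorem 4.** *There are an absolute constant $a_0$, and a constant $a_1$ depending only on $M$ and the operator probabilities, with the following property. Let $\mu$ be $(\tau,\alpha)$-learnable and let $m\ge\tau^{a_0}$. Start from any population containing a program of length at most $m^{1/4}$. With probability at least $1-2e^{-\sqrt m}$, every elite $\Gamma$ from generation $m^{a_1}$ onwards satisfies*

$$\varepsilon(\Gamma)\le\alpha+1/\tau. \tag{5}$$

The algorithm is not given $\tau$, the sampler, the learner or the length of a good program.

### 4.2 Proof of Theorem 4

The elite always has fitness at most 2, and hence length at most $2m^{1/4}$. We use two published facts.

- A class with $k$ real parameters, whose membership test takes $t$ arithmetic operations and comparisons, has VC dimension $O(kt)$ ([18]).
- Consider a class of $[0,1]$-valued functions whose subgraphs have VC dimension $h$. With probability at least $1-\delta$, all sample means are within $O(\sqrt{(h+\ln(1/\delta))/m})$ of their expectations (see [19]).

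Programs of length at most $s$ have $2^{O(s\log s)}$ shapes and at most $2s$ constants. The subgraphs of their loss functions therefore have VC dimension $O(s^2)$. So there is an absolute constant $c_0$ such that, with probability at least $1-e^{-\sqrt m}$,

$$|\varepsilon_m(\Gamma)-\varepsilon(\Gamma)|\le c_0m^{-1/4}\quad\text{whenever }l(\Gamma)\le3m^{1/4}. \tag{6}$$

Fix such a sample. We show that a poor elite, however it arose, can be improved with inverse polynomial probability.

We shall prescribe at most three offspring per generation. Their parents and operators are chosen as prescribed with probability bounded below by a constant, because a program drawn twice wins its tournament. In particular we can keep programs alive by copying, whatever their fitness. Call a generation *cheap* if the remaining prescribed choices have probability $\Omega(1)$, and *expensive* if they have probability $\Omega(m^{-2})$. One expensive generation suffices for a prescribed crossover or a prescribed appended instruction. Consequently,

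> (∗∗) a plan with $O(1)$ expensive and $O(\log m)$ cheap generations is carried out with probability $m^{-O(1)}$.

**Claim A.** *Let $B$ be a closed block of length $\beta$. Take $p=\beta$, or take $p=0$ if $\beta=O(1)$. Suppose that the population contains*

$$H\,BI^{r_1}\,BI^{r_2}\cdots BI^{r_N},\qquad 2p\le r_i\le4p, \tag{7}$$

*with $N=2$. For $R\ge2$, there is a plan of $O(\log R)$ cheap generations giving a program of this form with $R\le N\le2R$, provided that such programs respect the length limit.*

*Proof.* Cross the program with itself. Choose indices $1\le j<i\le N$ with $i-j\ge N/2$, and integers $q,q'\in[p,2p]$. Place $k$ after the first $q$ identity blocks of the run $I^{r_i}$. Place $t$ before the last $q'$ identity blocks of the run $I^{r_j}$.

By (∗) we have $\sigma=k>t$. The offspring has $N+i-j$ copies of $B$, a number in $[3N/2,2N]$. The run at the junction has $q+q'\in[2p,4p]$ identity blocks, so the form of Equation 7 is preserved.

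There are at least $N^2(p+1)^2/9$ such pairs $(k,t)$, while the length is $O(N(p+1))$. The step is therefore cheap. Repeat it until $N\ge R$. ∎

The identity blocks are what makes this step cheap for a long block $B$. They give a constant fraction of the positions at which the program can safely be cut.

A *two-stage machine* works as follows. In the first stage it tosses coins and calls an oracle $f$, without seeing $x$, and then stops. In the second stage it resumes, reads $x$, and writes a number $v(x)$ without coins or oracle. It thus produces a random function $v$ on $X_b$.

**Claim B.** *Let the population contain a program $\Gamma$ of length at most $2m^{1/4}$. Put $f=\bar\Phi_\Gamma$ and let $\theta\in\{0,1\}$. Suppose that a two-stage machine of cost $(K,R)$, with $2\le R\le m^{1/4}$ and oracle $f$, produces a function in a set $V$ with probability $\pi$. Then, with probability at least $\pi2^{-K}m^{-O(1)}$, one of the next $O(\log m)$ generations contains an slp of length at most $\theta\,l(\Gamma)+O(R)$ that computes $\theta f+v$ on $X_b$, for some $v\in V$.*

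*Proof.* We keep three programs alive: $\Gamma$, a main program and an auxiliary program. First edit $\Gamma$, so that its last instruction depends on all the others. Two operations take $O(1)$ expensive generations.

- *Producing $H$.* Append $1-1$ to a copy of $\Gamma$, edit it, and append the rest of $H$.
- *Concatenation.* Let $Y,Y'$ be nonempty sequences of blocks, with those of $Y'$ closed. Crossing $HY$ with $HY'$, with $k$ at the end and $t=2w$, gives $HYY'$.

The plan has five parts.

(1) Produce $H$ and append two instructions copying the register $z$ from the state. Cross the result with $\Gamma$, taking $k$ at the end and $t=0$. The new code computes $\Phi_\Gamma(z)$. Append $O(1)$ instructions that truncate this value and compute one step of $U$, as in Lemma 2. Make them depend also on the instruction just before the copy of $\Gamma$, by adding its difference with itself. We obtain $HB_f$, where $B_f$ is a closed block of length $\beta\le l(\Gamma)+O(1)$ that performs one step of $U$ with oracle $f$.

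(2) Build $HII$ as the auxiliary program. Claim A with $p=0$ turns it into $HI^r$, with $2\beta\le r\le4\beta$. Two concatenations give $HB_fI^rB_fI^r$. Claim A with $p=\beta$ now gives a program $HY_1$, where $Y_1$ performs at least $R$ steps of $U$.

(3) Build $HB_0$, where the closed block $B_0$ of constant length writes the initial configuration of $U$. It contains one new random constant $\rho$. We let $U$ read its description from its first coin tosses. Concatenate to obtain $HB_0Y_1$. Append a block $B_x$ of constant length that loads $x$ and restarts the stopped machine.

(4) Let $B$ be a closed block of constant length for one step of $U$ without oracle. Build $HBB$, and apply Claim A with $p=0$ to obtain $HB^N$, with $R\le N\le2R$. Concatenate to obtain $HB_0Y_1B_xB^N$.

(5) If $\theta=0$, append instructions that output $z$. If $\theta=1$, append $prev-prev$ and $prev+x$, and cross with $\Gamma$, taking $k$ at the end and $t=0$. Then append instructions that truncate $\Phi_\Gamma(x)$ and add $z$. In both cases, finish by editing.

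All these programs have length $O(R\beta)=O(\sqrt m)$, which respects the limit when $a_0$ is large. By (∗∗), the plan is carried out with probability $m^{-O(1)}$, uniformly in $\rho$.

With probability $2^{-K}$, the first digits of $\rho$ describe the given machine. Its remaining digits are then independent fair coins, and they lead to $v\in V$ with probability $\pi$. Surplus steps do nothing, since stopped configurations are unchanged.

Finally, no instruction of $HB_0Y_1$ depends on $x$. Editing removes all of this code, including its copies of $\Gamma$. What remains has length at most $\theta\,l(\Gamma)+O(R)$. ∎

**Claim C** (after [9]). *For every $f$ with values in $[0,1]$, there is a two-stage machine of cost $(O(\log\tau),\tau^{O(1)})$ for which one of the following statements holds with probability at least $1/(16\tau)$:*

1. $E(y-v)^2\le\alpha$;
2. $E(y-f-v)^2\le E(y-f)^2-1/(4\tau^2)$.

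*Proof.* Run the learner for at most $\tau$ steps. Answer each query by estimating

$$E[(1-f(x))\varphi_0(x)+f(x)\varphi_1(x)].$$

For each estimate use $16\tau^3$ new outputs of the sampler, and read $f$ to precision $1/(4\tau)$. By Chebyshev's inequality and a union bound, all estimates are accurate to $1/(2\tau)$ with probability at least $3/4$.

Compare this run with one in which every answer that is invalid for $\mu$ is replaced by a valid one. The two runs agree up to the first invalid answer. The second run outputs a circuit of risk at most $\alpha$ with probability at least $1/2$. Hence one of the following events has probability at least $1/8$ in the first run:

- the learner outputs a circuit $h$ of risk at most $\alpha$;
- all estimates are accurate, but some answer is invalid for $\mu$.

In the first case, take the machine whose second stage computes $v=h$.

In the second case, consider the first query with an invalid answer. The function $\psi=\varphi_1-\varphi_0$ satisfies $|\psi|\le1$ and $|E[(y-f)\psi]|\ge1/(2\tau)$. Take the machine that guesses the index of this query and a sign, and whose second stage computes $v=\pm\psi/(2\tau)$. Both guesses are right with probability at least $1/(2\tau)$. When they are,

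$$E(y-f)^2-E(y-f-v)^2=2E[(y-f)v]-E[v^2]\ge\frac1{2\tau^2}-\frac1{4\tau^2}.$$

In either case the machine outputs 0 if the required circuit is missing or malformed. ∎

We can now finish the proof. Let $\Gamma$ be the elite, and suppose that $fit(\Gamma)>\alpha+1/(2\tau)$. Apply Claim B to the machine of Claim C, with $\theta=0$ in case 1 and $\theta=1$ in case 2. With probability $m^{-O(1)}$, the corresponding program $\Gamma^*$ appears within $O(\log m)$ generations.

For large $a_0$, the length of $\Gamma^*$ is at most $3m^{1/4}$. Truncation cannot increase risk. So Equations 4 and 6 give, in the two cases respectively,

$$fit(\Gamma^*)\le\alpha+\tau^{O(1)}m^{-1/4},\qquad fit(\Gamma^*)\le fit(\Gamma)-\frac1{4\tau^2}+\tau^{O(1)}m^{-1/4}.$$

The exponents here are absolute. For large $a_0$, both inequalities imply $fit(\Gamma^*)\le fit(\Gamma)-1/(8\tau^2)$.

The fitness of the elite lies in $[0,2]$ and never increases, so at most $16\tau^2$ such improvements can occur. The lower bound on their probability holds conditionally on any past. Hence, while one is available, it occurs within $m^{O(1)}$ generations except with probability $e^{-m}$.

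It follows that, except with probability $e^{-\sqrt m}$, the elite has fitness at most $\alpha+1/(2\tau)$ from generation $m^{a_1}$ onwards. Equation 6 now gives Equation 5. ∎

### 4.3 Crossover Is Necessary

Parity under the uniform distribution on $X_b$ is $(\tau,0)$-learnable with $\tau=b^{O(1)}$, by a learner that asks no queries. Theorem 4 therefore applies to it.

**Theorem 5.** *In the algorithm of Section 4.1, replace crossover by copying, or by any operator whose offspring is never longer than its longer parent. Let the target be parity under the uniform distribution, with $b$ large and $m\le2^b$. Start from copies of a program of length one computing $1/2$. The probability that a program of risk below $1/5$ appears by generation $G$ is at most $e^{-\sqrt m}+G\,2^{-c\sqrt b}$, where $c>0$ depends only on $M$ and the operator probabilities.*

*Proof.* Assume Equation 6 and put $d=\lfloor\sqrt b/4\rfloor$. By Lemma 1, if $l(\Gamma)\le d$ then $\bar\Phi_\Gamma$ has total variation at most $2\cdot2^{7b/16}$ on $[0,1]$.

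Let $f_0,f_1$ be its values at the points of a pair with labels 0 and 1. Then $f_0^2+(1-f_1)^2\ge\frac12-|f_1-f_0|$. Summing over pairs gives

$$\varepsilon(\Gamma)\ge\tfrac14-2\cdot2^{-9b/16}\ge\max\left(\tfrac15,\ \tfrac14-2m^{-1/4}\right).$$

The elite has fitness at most $\frac14+m^{-1/4}$. Until some length exceeds $d$, Equations 4 and 6 therefore force the elite to have length at most $c_0+3$.

In each generation, all offspring are copies of the elite with probability at least some constant $\gamma>0$. In every generation the largest length grows by at most one. Thus the first length above $d$ must be preceded by at least $d-c_0-3$ consecutive generations without such a reset. The probability that this happens by generation $G$ is at most $G(1-\gamma)^{d-c_0-3}$. ∎

## 5 Conclusions and Future Research

Slp-crossover can copy a computation and feed the copy into the original, which positional crossovers cannot do. We have shown that this difference gives a gap between quasi-polynomial and exponential effort among the operators compared in [1]. With variable length and the other ingredients of Section 4, it lets one GP algorithm match every efficient statistical query learner on efficiently samplable inputs. This gives a theoretical answer to the problem, raised in [1], of learning the length together with the shape.

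The results are asymptotic and their constants are very large. They do not predict behavior on the small instances of [1], where uniform crossover did almost as well as slp-crossover. The fixed length lower bounds do not cover elitism, and for large populations they require resampled fitness cases.

Three questions remain. The first is whether the fixed length operator already achieves polynomial effort in Corollary 2. The second is whether Theorem 4 holds with a penalty that counts only non-scalar operations. The third is whether it holds without a sampler for the input distribution.
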